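\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,stmaryrd}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\var}[1]{\llbracket #1\rrbracket}
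\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The limits of the semi-group approach to\\ Principal Component Analysis over matrix semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Principal Component Analysis of Schlather and Reinbott needs a
stable set of distributions: the laws of $AZ$, with $A$ in a semiring, must be
closed under independent sums or maxima. We show how far this framework reaches
for semirings of $k\times k$ matrices.
For sums, a vector $Z$ that is not confined to an affine hyperplane splits into
independent blocks. One is Gaussian and is governed by a homogeneous cone; every
such cone occurs. The others are stable, and the semiring acts on them by real,
complex or quaternionic scalars. If the Gaussian block has dimension $g$, there
are at most $g(g+1)/2+k-g$ parameters, which is sharp. The linear regression
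model is a stable set exactly if such a $Z$ is centred Gaussian, whatever its
correlations. This settles a question of Schlather and Reinbott.
For maxima and a max-stable $Z$ with $\alpha$-Fr\'echet margins, $Z$ is a maximum
of common eigenvectors of the semiring. Hence there are at most $k$ parameters,
and max-linear regression is never a stable set. A splitting into independent
blocks follows if the spectral measure has finite support or $Z$ has full support.
It fails in general, as we show by an example with $k$ parameters for each
$k\ge2$. For $k=2$ we determine all distributions for which it can fail.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) goes back to \citet{pearson01}. It is best
understood for the multivariate normal distributions, a family that is preserved
by linear maps and by sums of independent vectors. \citet{SR21} turn these two
closure properties into axioms. They let a semiring act on a commutative monoid,
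call a family of distributions with the two properties a \emph{stable set}, and
build a generalized PCA on this notion. Their scalar examples are the symmetric
$\alpha$-stable distributions under addition and the Fr\'echet distributions
under the maximum. The latter case has been developed into a statistical
procedure by \citet{RJ24}.

For vector-valued observations the semiring consists of matrices.
\citet{SR21} give two such examples, both Gaussian. One uses all $k\times k$
matrices. The other is a semiring of triangular matrices, through which variable
selection in linear regression becomes a PCA. They note that the regression model
is a stable set for independent Gaussian components, where variable selection is
trivial, and leave the general case open (their Example~2.12). This raises the
question which matrix semirings and which distributions fit the framework at all,
and whether the two examples have heavy-tailed or max-stable counterparts.

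The closest earlier work concerns \emph{groups} of matrices acting on $(\R^k,+)$.
\citet{sharpe69} introduced the operator-stable laws and showed that they split
into a Gaussian and a purely non-Gaussian part. \citet{PS75} proved that only
Gaussian laws are stable under the whole general linear group. Stability under
other groups is studied by \citet{schmidt75} and \citet{hazod92}. The invertible
elements of an algebra form a group, so that for algebras some overlap of our
Theorem~\ref{thm:add} with this theory is to be expected; we have not made a
detailed comparison with the statements of \citet{schmidt75}. A semiring, however,
need not contain inverses, and hardly any matrix is invertible with respect to the
maximum. Stability on more general cones is treated by \citet{DMZ08} for an action
of positive scalars. Homogeneous cones \citep{vinberg63} are established parameter
sets for Gaussian and Wishart models \citep{AW04,GI14}. Here they are forced by
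the axioms.

For sums we classify the stable sets with a full generating vector, up to the
passage to a subsemiring. Apart from a Gaussian block there are only independent
stable blocks, each with a single scale parameter. The regression model is stable
for all non-singular centred Gaussian distributions and for no other full
distribution. For maxima we assume that the generating vector is max-stable with
$\alpha$-Fr\'echet margins and prove that there is no analogue of the Gaussian
block. The semiring acts on this vector through at most $k$ eigenvalues, in
particular commutatively. On the other hand, the maximum admits a phenomenon that
sums exclude: the parts that belong to different eigenvalues need not be
independent.

The main results are Theorem~\ref{thm:add} in Section~\ref{sec:add} and
Theorem~\ref{thm:max} with Example~\ref{ex:record} in Section~\ref{sec:max}.
Both theorems start from a dimension count, which is given in
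Section~\ref{sec:found}. The appendix contains the facts from max-algebra that
we need.

\section{Foundations}\label{sec:found}

We first specialize the notion of a stable set to matrices
(Subsection~\ref{sec:pairs}). Passing to exponents turns a stable set into an
additive semigroup of functions, whose span has finite dimension
(Subsection~\ref{sec:exponents}). In a space of finite dimension no mass can
escape to infinity (Subsection~\ref{sec:escape}).

\subsection{Stable pairs}\label{sec:pairs}

In the \emph{additive case}, $(G,\dotplus)=(\R^k,+)$ and matrices are real.
In the \emph{max case}, $(G,\dotplus)=([0,\infty)^k,\vee)$, matrices are
non-negative, and all products of matrices and vectors are formed with $\vee$ in
place of $+$. The unit vectors are $e_1,\ldots,e_k$, and $y$ always denotes a row
vector. Inequalities between vectors are understood componentwise.

\begin{definition}\label{def:pair}
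A \emph{matrix semiring} is a set $R$ of $k\times k$ matrices that contains $0$
and the identity $I$ and is closed under $\dotplus$ and under products. Let $Z$ be
a random vector in $G$ and $Z'$ an independent copy. The pair $(R,Z)$ is called
\emph{stable} if for all $A,B\in R$ a matrix $A\circ B\in R$ exists with
$$
 AZ\dotplus BZ'\sim (A\circ B)Z .
$$
The laws of $AZ$, $A\in R$, then form a \emph{stable set}. We write
$C_n=I\circ\dots\circ I$ for $n$ terms.
\end{definition}

\begin{remark}
These are the linear stable sets of \citet[Definitions 2.8 and 2.9]{SR21} whose
maps $H_\mu$ are matrices. We read linearity as including that $\mu\mapsto H_\mu$
respects both semiring operations, as is used in the proof of their
Proposition~2.15. In the additive case the restriction to matrices is void, since
a measurable additive map of $\R^k$ is linear. We do not assume that $R$ is closed
or that it contains all positive multiples of $I$.
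\end{remark}

Unless stated otherwise, we make the following assumptions. In the additive case
$Z$ is \emph{full}, i.e., not concentrated on an affine hyperplane; see
Remark~\ref{rem:full} for other $Z$. In the max case $Z$ is max-stable with
$\alpha$-Fr\'echet margins and positive scale coefficients
$\lambda_1,\ldots,\lambda_k$. Raising the entries of $Z$ and of all matrices to
the power $\alpha$, we may take $\alpha=1$.

\begin{example}\label{ex:regr}
Let $k\ge2$. The \emph{regression semiring} $P$ of \citet{SR21} consists of $0$
and the matrices
\begin{equation}\label{eq:regr}
 A=\begin{pmatrix}\sigma&\beta\\0&\mu I_{k-1}\end{pmatrix},
 \qquad \sigma\ge0,\quad \mu>0,\quad \beta\in\R^{1\times(k-1)} .
\end{equation}
If $Z=(\varepsilon,X)$ consists of an error and $k-1$ predictors, then
$AZ=(\beta X+\sigma\varepsilon,\mu X)$. The matrices of $P$ with $\beta\ge0$ form
a semiring $P_\vee$ in the max case. It describes the max-linear regression
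$\beta X\vee\sigma\varepsilon$.
\end{example}

\subsection{Exponents}\label{sec:exponents}

Let $(R,Z)$ be stable in the additive case. The sum of $n$ independent copies of
$Z$ is full and distributed as $C_nZ$. Hence $C_n$ is invertible and $Z$ is
infinitely divisible. The \emph{exponent} of $Z$ is the continuous function $\psi$
with $\psi(0)=0$ and $\E e^{iyZ}=e^{-\psi(y)}$. We denote the Gaussian covariance
matrix of $Z$ by $\Sigma$ and its L\'evy measure by $\nu$; see \citet{sato99}.

In the max case, let $S$ be the spectral measure and $\nu$ the exponent measure
of $Z$; see \citet{resnick87}. Here the exponent is
$$
 \psi(y)=-\log\P(yZ\le1)=\int yu\,S(du)=\nu\{x:yx>1\},\qquad y\ge0 .
$$

In both cases $AZ$ has the exponent $\psi_A(y):=\psi(yA)$. Its L\'evy or exponent
measure is the image measure $A\nu$, with any mass at the origin discarded.
Stability means that
$$
 \psi_{A\circ B}=\psi_A+\psi_B,\qquad A,B\in R .
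$$
Every real linear relation between exponents $\psi_A$ also holds between the
measures $A\nu$, on sets that are bounded away from the origin. To see this, move
the negative terms to the other side and use that the exponent determines the
measure. In the max case we have, moreover,
\begin{equation}\label{eq:bound}
 \psi_{tA}=t\psi_A\quad(t\ge0),\qquad A_{ij}\lambda_j\le\psi_A(e_i^\top).
\end{equation}

\begin{definition}
Let $L$ be the real linear span of $\{\psi_A:A\in R\}$. We call $\dim L$ the
\emph{number of parameters}. A matrix $T$ \emph{acts on $L$} if
$\psi_{TB}\in L$ for all $B\in R$, i.e., if $\phi\mapsto\phi(\cdot\,T)$ maps $L$
into itself.
\end{definition}

Every element of $R$ acts on $L$. We will often use that a finite-dimensional
space of functions is closed under pointwise limits.

\begin{lemma}\label{lem:dim}
If $(R,Z)$ is stable, then $\dim L\le k^2$.
\end{lemma}

\begin{proof}
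Let $\psi_{A_1},\ldots,\psi_{A_N}$ be linearly independent, $A_j\in R$, and put
$\phi_t=\psi+\sum_jt_j\psi_{A_j}$ for $t\in[0,\infty)^N$. If $nt$ is an integer
vector for some $n\in\N$, then $n\phi_t=\psi_B$ for some $B\in R$. Hence
$\phi_t=\psi_M$, where $M=BC_n^{-1}$ in the additive case and $M=B/n$ in the max
case.

Now approximate an arbitrary $t$ by rational points. The corresponding matrices
stay bounded. In the max case this follows from \eqref{eq:bound}. In the additive
case it is the convergence of types theorem \citep{billingsley66}: if $Z$ is full
and $M_jZ$ converges in law to a full limit, then $(M_j)$ is bounded. Here the law
with exponent $\phi_t$ is full, as it has the law of $Z$ as a convolution factor.
Any limit point $M$ satisfies $\phi_t=\psi_M$, and $M$ is invertible in the
additive case.

Choose linear functionals $\Lambda_1,\ldots,\Lambda_N$ such that the matrix
$(\Lambda_i\psi_{A_j})_{i,j}$ is non-singular. In the max case we take point
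evaluations. In the additive case we take functionals
$\phi\mapsto\operatorname{Re}\int\phi(y)f(y)\,dy$ with smooth, compactly supported,
complex-valued $f$. The map $M\mapsto(\Lambda_i\psi_M)_{i\le N}$ is Lipschitz in
the max case. In the additive case it is smooth on the invertible matrices, as the
substitution of $yM$ shows. Its image contains the points
$(\Lambda_i\phi_t)_{i\le N}$ and hence an open subset of $\R^N$. A locally
Lipschitz map does not increase the Hausdorff dimension, so that $N\le k^2$.
\end{proof}

\subsection{Escaping mass}\label{sec:escape}

\begin{lemma}\label{lem:escape}
In the additive case let $Z$ be infinitely divisible and $T$ invertible. In the
max case let $T$ be diagonal with positive diagonal entries. Assume that the
$\psi_{T^n}$, $n\in\N$, span a space of finite dimension. Let $U\subset G$ be a
Borel set, bounded away from the origin, such that $TU=U$ and $|T^nx|\to\infty$
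for all $x\in U$. Then $\nu(U)=0$.
\end{lemma}

\begin{proof}
The restrictions $\nu_n$ of $T^n\nu$ to $U$ all have the finite mass $\nu(U)$, and
they span a finite-dimensional space of signed measures. The evaluations at
bounded Borel sets separate the points of this space and hence span its dual.
So there are real numbers $c_j$ and bounded sets $K_j$ with
$\nu(U)=\nu_n(U)=\sum_{j=1}^Nc_j\nu_n(K_j)$ for all $n$. By dominated convergence,
$\nu_n(K_j)=\nu\{x\in U:T^nx\in K_j\}\to0$.
\end{proof}

\section{Classifying the additive stable sets}\label{sec:add}

Throughout this section $\A$ denotes the linear span of $R$. It is a real algebra
containing $I$. The invertible matrices in $\A$ form a group $\A^\times$, which is
open and dense in $\A$. We start with the Gaussian case, since it appears as one
block of the general case.

\subsection{Gaussian stable sets and homogeneous cones}

An open convex cone that contains no line is \emph{homogeneous} if its linear
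automorphisms act transitively on it. Let $\Sym(\A)=\{B+B^\top:B\in\A\}$.
Condition~2 below is a real, symmetrized form of the semi-Dirichlet property of
\citet{DK11}. The open orbit argument in the proof is familiar from the theory of
homogeneous cones.

\begin{proposition}\label{prop:gauss}
Let $Z$ be standard Gaussian and $\A$ an algebra of matrices containing $I$. The
following are equivalent.
\begin{enumerate}
\item $(R,Z)$ is stable for some matrix semiring $R$ that spans $\A$.
\item $AA^\top\in\Sym(\A)$ for all $A\in\A$.
\item $\{AA^\top:A\in\A\}$ is the set of all positive semidefinite matrices in
  $\Sym(\A)$.
\end{enumerate}
In this case $(\A,Z)$ is stable and $\{AA^\top:A\in\A^\times\}$ is a homogeneous
cone. Up to linear isomorphism, every homogeneous cone arises in this way for
some $k$.
\end{proposition}

\begin{proof}
Let $q(A)=AA^\top$ on $\A$. Since $\tr q(A)$ is a squared norm, $q(\A)$ is closed.
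The differential satisfies $dq_A(AB)=A(B+B^\top)A^\top$, so that
\begin{equation}\label{eq:rank}
 \operatorname{rank}dq_A=\dim\Sym(\A),\qquad A\in\A^\times .
\end{equation}

Assume 1, i.e., $q(R)$ is closed under addition. Let $E$ be the span of $q(R)$.
We have $AB^\top+BA^\top=q(A+B)-q(A)-q(B)\in E$ for $A,B\in R$, and by bilinearity
for $A,B\in\A$. Hence $q(\A)\subset E$ and $\Sym(\A)\subset E$. The closed set
$q(\A)$ contains the positive rational multiples of $q(R)$, hence the convex cone
generated by $q(R)$. So it has interior points in $E$. By Sard's theorem $dq_A$ is
onto $E$ for some $A$. This is an open condition, so we may take $A\in\A^\times$.
Now \eqref{eq:rank} gives $E=\Sym(\A)$, and 2 follows.

Assume 2 and let $\Omega$ be the convex set of positive definite matrices in
$\Sym(\A)$. The set $q(\A^\times)=q(\A)\cap\Omega$ is closed in $\Omega$, and it
is open by \eqref{eq:rank}. So it equals $\Omega$, and taking closures gives~3.
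The maps $X\mapsto AXA^\top$, $A\in\A^\times$, preserve $q(\A^\times)$ and act
transitively on it. Condition 3 implies that $(\A,Z)$ is stable, hence 1.

For the last assertion we use the matrix realization of \citet{ishi06}; see also
\citet[Section 3.2]{GI14}. For every homogeneous cone there are integers
$n_1,\ldots,n_r$ and linear spaces $\mathcal V_{lj}\subset\R^{n_l\times n_j}$,
$j<l$, with the following properties. For $i<j<l$ we have
$\mathcal V_{lj}\mathcal V_{ji}\subset\mathcal V_{li}$ and
$\mathcal V_{li}\mathcal V_{ji}^\top\subset\mathcal V_{lj}$. For
$B\in\mathcal V_{lj}$ the matrix $BB^\top$ is a multiple of the identity. The cone
is isomorphic to the set of positive definite block matrices whose diagonal blocks
are multiples of the identity and whose blocks $(l,j)$, $j<l$, lie in
$\mathcal V_{lj}$. Let $\A$ consist of the lower triangular block matrices of this
pattern. The first inclusion makes $\A$ an algebra, the next two properties give
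Condition~2, and $\Omega$ is the cone just described.
\end{proof}

\begin{example}\label{ex:cp}
A semiring that spans a stable algebra need not be stable. Let $R$ consist of all
non-negative $k\times k$ matrices and let $Z$ be standard Gaussian. For $k\le4$,
$q(R)$ is the set of all positive semidefinite matrices with non-negative entries
\citep{MM62}, so $(R,Z)$ is stable. For $k\ge5$, add the matrices
$(e_i+e_j)(e_i+e_j)^\top\in q(R)$ over the $\lfloor k^2/4\rfloor>k$ edges of a
balanced complete bipartite graph. Each column of a non-negative factor of this
sum accounts for at most one edge, so the sum is not in $q(R)$.
\end{example}

\subsection{The general case}

The next lemma compensates for the missing inverses. It uses that $R$ is closed
under addition.

\begin{lemma}\label{lem:group}
A closed subgroup $\Gamma$ of $\A^\times$ that contains $R\cap\A^\times$ contains
the identity component of $\A^\times$, and in particular $\exp A$ for all $A\in\A$.
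\end{lemma}

\begin{proof}
As $nI\in R$ for $n\in\N$, the group $\Gamma$ contains all invertible positive
rational multiples of elements of $R$. The positive rational multiples of $R$ are
dense in the convex cone generated by $R$, which has interior points in $\A$.
Hence $\Gamma$ has interior points. So it is an open subgroup and contains the
identity component.
\end{proof}

\begin{theorem}\label{thm:add}
Let $(R,Z)$ be stable in the additive case, with $Z$ full. Then there is a
decomposition $\R^k=V_0\oplus V_1\oplus\dots\oplus V_m$ into $R$-invariant
subspaces, where $m\ge0$ and only $V_0$ may be trivial, with the following
properties.
\begin{enumerate}
\item The components $Z_0,\ldots,Z_m$ of $Z$ are independent, and
  $\A=\A_0\times\D_1\times\dots\times\D_m$ is the direct product of its
  restrictions to $V_0,\ldots,V_m$.
\item In a suitable basis of $V_0$, the vector $Z_0$ is standard Gaussian and
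  $\A_0$ satisfies the conditions of Proposition~\ref{prop:gauss}.
\item For $i\ge1$, the algebra $\D_i$ is isomorphic to $\R$, $\C$ or the
  quaternions $\HH$, the vector $Z_i$ is strictly $\alpha_i$-stable with
  $\alpha_i\in(0,2)$, and $aZ_i\sim|a|Z_i$ for all $a\in\K_i$. Here
  $\K_i=[0,\infty)$ if $R$ acts on $V_i$ by non-negative real scalars, and
  $\K_i=\D_i$ otherwise.
\end{enumerate}
Conversely, given blocks with these properties, let
$\widehat R=\A_0\times\K_1\times\dots\times\K_m$ and
\begin{equation}\label{eq:p}
 p(A)=\bigl(A_0A_0^\top,|a_1|^{\alpha_1},\ldots,|a_m|^{\alpha_m}\bigr),
 \qquad A=(A_0,a_1,\ldots,a_m)\in\widehat R .
\end{equation}
Then $(\widehat R,Z)$ is stable. A subsemiring of $\widehat R$ is stable with $Z$
if and only if its image under $p$ is closed under addition.
\end{theorem}

\begin{proof}
Let $V_0$ be the range of $\Sigma$ and $V_+$ the smallest subspace that carries
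$\nu$. For $A\in R$ and $C=I\circ A$ we have
$C\Sigma C^\top=\Sigma+A\Sigma A^\top$ and $C\nu=\nu+A\nu$. Hence
$CV_0=V_0+AV_0$ and $CV_+=V_++AV_+$. Comparing dimensions shows that $V_0$ and
$V_+$ are invariant under $R$, and so under $\A$.

\emph{Step 1: the algebra on $V_+$.}
By Lemma~\ref{lem:dim}, $L$ has finite dimension. An invertible matrix that acts
on $L$ does so injectively, hence bijectively. So the elements of $\A^\times$ that
act on $L$ form a closed subgroup. By Lemma~\ref{lem:group}, we may apply
Lemma~\ref{lem:escape} to $T=\exp A$ for every $A\in\A$.

Let $N\in\A$ be nilpotent on $V_+$, and let $T=\exp N$. For $j\ge1$ and
$\epsilon>0$ put
$$
 U=\{x\in V_+:N^{j+1}x=0,\ |N^jx|>\epsilon\}.
$$
For $x\in U$ we have $N^jT^{\pm1}x=N^jx$, so $TU=U$. Further, $T^nx$ is a
non-constant polynomial in $n$. Thus $\nu(U)=0$. Countably many of these sets
cover $V_+\setminus\ker N$. So $\ker N$ carries $\nu$, and $N$ vanishes on $V_+$.

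The restriction of $\A$ to $V_+$ therefore has no non-zero nilpotent element. By
the theorems of Wedderburn and Frobenius it is a product
$\D_1\times\dots\times\D_m$ of copies of $\R$, $\C$ and $\HH$. Let $Q_i\in\A$
restrict to the unit of $\D_i$ and put $V_i=Q_iV_+$, so that
$V_+=V_1\oplus\dots\oplus V_m$. For $i\ne j$, Lemma~\ref{lem:escape} with
$T=\exp Q_i$ shows that $\{x\in V_+:Q_ix\ne0,\ |Q_jx|>\epsilon\}$ is a null set.
Hence $\nu=\nu_1+\dots+\nu_m$, where $\nu_i$ is carried by $V_i$. Each $\nu_i$ is
non-zero by the definition of $V_+$.

\emph{Step 2: the indices.}
Fix $i\ge1$. As $V_i$ is a vector space over $\D_i$, it has a Euclidean norm with
$|ax|=|a||x|$ for $a\in\D_i$. Let $c_n$ be the restriction of $C_n$ to $V_i$ and
$h(r)=\nu_i\{|x|>r\}$ for $r>0$. The function $h$ is finite, non-increasing and
not identically zero, and $c_n\nu_i=n\nu_i$ gives
$$
 h(r/|c_n|)=nh(r),\qquad r>0 .
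$$
Thus $|c_n|>1$ for $n\ge2$, and $h>0$. For $s,t\in\N$ we get
$h(|c_2|^{-s})=2^sh(1)$ and $h(|c_n|^{-t})=n^th(1)$. So a strict inequality
between $2^s$ and $n^t$ implies the same inequality between $|c_2|^s$ and
$|c_n|^t$. It follows that $|c_n|=n^{1/\alpha}$ for some $\alpha=\alpha_i>0$ and
all $n$. Then $h(r)=h(1)r^{-\alpha}$ whenever $r^\alpha$ is rational, and by
monotonicity for all $r$. Since $\nu_i$ is a L\'evy measure, $\alpha<2$. If
$a,b,c$ are the restrictions of $A,B\in R$ and $A\circ B$ to $V_i$, then
$c\nu_i=a\nu_i+b\nu_i$, and hence
\begin{equation}\label{eq:alpha}
 |c|^\alpha=|a|^\alpha+|b|^\alpha .
\end{equation}

\emph{Step 3: the splitting.}
Here we follow the idea of \citet{sharpe69}. Since $C_2\Sigma C_2^\top=2\Sigma$,
the eigenvalues of $C_2$ on $V_0$ have modulus $\sqrt2$. On $V_i$ they have modulus
$2^{1/\alpha_i}>\sqrt2$. So $V_0\cap V_+=\{0\}$. A translate of $V_0+V_+$ carries
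the full vector $Z$, whence $\R^k=V_0\oplus V_+$. The minimal polynomials of $C_2$
on $V_0$ and on $V_+$ are coprime. Therefore the projection onto $V_0$ along $V_+$
is a polynomial in $C_2$ and belongs to $\A$. This gives the product form of $\A$.
The L\'evy--Khintchine formula shows that $Z_0,\ldots,Z_m$ are independent and
that $Z_0$ is Gaussian. Each $Z_i$ is full in $V_i$ and forms a stable pair with
the restriction $R_i$ of $R$ to $V_i$. The mean $b$ of $Z_0$ satisfies $C_2b=2b$,
so $b=0$. Proposition~\ref{prop:gauss} now yields Property~2.

\emph{Step 4: the stable blocks.}
Fix $i\ge1$ again. Let $\phi$ be the exponent of $Z_i$ and $L_i$ the
finite-dimensional space that belongs to $(R_i,Z_i)$. For functions $f$ on the
dual space of $V_i$ and $a\in\D_i^\times$ put
$$
 (\pi(a)f)(y)=|a|^{-\alpha}f(ya),\qquad
 \|f\|=\sup_{y\ne0}|f(y)|/|y|^\alpha .
$$
Then $\pi$ is a representation of $\D_i^\times$ that preserves $\|\cdot\|$. As
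$\pi(c_2)\phi=\phi$, the supremum defining $\|\phi\|$ may be taken over a compact
annulus. So $\|\cdot\|$ is finite on $L_i$. The linear isometries of
$(L_i,\|\cdot\|)$ form a compact group, which preserves some Euclidean norm on
$L_i$. This group contains $\pi(a)$ for all $a\in R_i\setminus\{0\}$. For such $a$
and $c=1\circ a$, Equation~\eqref{eq:alpha} gives
$$
 \pi(c)\phi=\frac{\phi+|a|^\alpha\,\pi(a)\phi}{1+|a|^\alpha}.
$$
The three functions $\phi$, $\pi(a)\phi$ and $\pi(c)\phi$ have the same Euclidean
norm. By strict convexity, $\pi(a)\phi=\phi$. The stabilizer of $\phi$ is thus a
closed subgroup of $\D_i^\times$ that contains $R_i\setminus\{0\}$. By
Lemma~\ref{lem:group} it also contains the identity component, and so all of
$\K_i\setminus\{0\}$. Hence $\phi(ya)=|a|^\alpha\phi(y)$ for $a\in\K_i$, which is
Property~3.

For the converse, note that $\psi_A$ is an injective linear function of $p(A)$
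for $A\in\widehat R$. So stability means that the image under $p$ is closed under
addition. The set $p(\widehat R)$ is a convex cone by
Proposition~\ref{prop:gauss}.
\end{proof}

\begin{corollary}\label{cor:par}
In Theorem~\ref{thm:add} let $g=\dim V_0$. The number of parameters is at most
$$
 g(g+1)/2+k-g ,
$$
and this value is attained for each $g=0,\ldots,k$. In particular, there are at
most $k$ parameters if $Z$ has no Gaussian part, and $Z$ is Gaussian if there are
more than $\binom k2+1$.
\end{corollary}

\begin{proof}
The bound follows from $R\subset\widehat R$, \eqref{eq:p} and $m\le k-g$. It is
attained for $\A_0=\R^{g\times g}$ and $k-g$ one-dimensional stable blocks. It is
non-decreasing in $g$ and equals $\binom k2+1$ for $g=k-1$.
\end{proof}

\begin{remark}\label{rem:full}
Let $(R,Z)$ be stable with $Z$ not necessarily full. Then $(R,Z-Z')$ is stable
with the same operation $\circ$. The smallest subspace that carries $Z-Z'$ is
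$R$-invariant, by the argument at the beginning of the proof of
Theorem~\ref{thm:add}, and $Z-Z'$ is full in it. So the theorem describes the
symmetrization of every additive stable set. In particular, a member of such a set
that has an atom is a point mass.
\end{remark}

\subsection{Consequences for regression and PCA}

The following corollary answers the question in Example 2.12 of \citet{SR21} for
full $Z$. It shows also that nothing is gained by embedding the regression model
into a larger stable set on $\R^k$.

\begin{corollary}\label{cor:regr}
Let $k\ge2$, let $Z=(\varepsilon,X)$ be full, and let $P$ be the regression
semiring. The following are equivalent.
\begin{enumerate}
\item $(P,Z)$ is stable.
\item The laws of $AZ$, $A\in P$, belong to the stable set of some stable pair
  $(\widetilde R,\widetilde Z)$ on $\R^k$.
\item $Z$ is centred Gaussian, with an arbitrary non-singular covariance matrix.
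\end{enumerate}
\end{corollary}

\begin{proof}
Clearly 1 implies 2. Assume 2. Then $Z\sim B\widetilde Z$ with
$B\in\widetilde R$, so $\widetilde Z$ is full and $B$ is invertible. Let $V_0$ and
$V_+$ be the subspaces of $(\widetilde R,\widetilde Z)$ from the proof of
Theorem~\ref{thm:add}. For every member of the stable set, the Gaussian covariance
has its range in $V_0$ and the L\'evy measure is carried by $V_+$. For $Z$ no
smaller subspaces will do. Hence $V_0$ and $V_+$ are $P$-invariant. Every non-zero
$P$-invariant subspace contains $e_1$, because $I+e_1e_j^\top\in P$ for $j\ge2$.
So either $V_0=\R^k$ or $V_+=\R^k$. Lemma~\ref{lem:escape} with
$T=I+e_1e_2^\top$ and $U=\{|x_2|>\epsilon\}$ shows that the L\'evy measure of $Z$
is carried by $\{x_2=0\}$. Thus $V_0=\R^k$, and 3 follows.

Assume 3. Write $\varepsilon=\gamma X+\eta$, where $\eta$ is independent of $X$
and has variance $s^2>0$. For $A$ as in \eqref{eq:regr} and
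$\theta=\beta+\sigma\gamma$ we have $AZ=(\theta X+\sigma\eta,\mu X)$. Let $A'$ be
a second non-zero matrix, with parameters $\sigma',\theta',\mu'$, and put
$$
 \mu''=\sqrt{\mu^2+\mu'^2},\qquad
 \theta''=\frac{\mu\theta+\mu'\theta'}{\mu''},\qquad
 \delta=\frac{\mu\theta'-\mu'\theta}{\mu''}.
$$
The vectors $X''=(\mu X+\mu'X')/\mu''$ and $X^*=(\mu X'-\mu'X)/\mu''$ are
independent copies of $X$, and
$$
 AZ+A'Z'=\bigl(\theta''X''+\delta X^*+\sigma\eta+\sigma'\eta',\ \mu''X''\bigr).
$$
So we may take for $A\circ A'$ the matrix \eqref{eq:regr} with the entries $\mu''$,
$\sigma''=(\sigma^2+\sigma'^2+\operatorname{Var}(\delta X)/s^2)^{1/2}$ and
$\beta''=\theta''-\sigma''\gamma$.
\end{proof}

If the error is independent of the predictors, then $\gamma=0$ and $\beta''$ is a
linear combination of $\beta$ and $\beta'$. So each submodel that uses a fixed
subset of the predictors is stable as well, however the predictors are correlated.

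For a PCA, \citet{SR21} need in addition a \emph{variation}. This is a continuous
function $\var\cdot$ on the semiring that depends only on the law of $AZ$, is
positive except for $\var0=0$, and satisfies $\var{A\circ B}=\var A+\var B$. It is
extended to $d$-variate vectors by summation over the components. If
$\var{2I}\neq2$, their \emph{associated semi-metric} is
\begin{equation}\label{eq:rho}
 \rho(X,Y)=\frac{\var{2I}\bigl(\var X+\var Y\bigr)-2\var{X+Y}}{\var{2I}-2}.
\end{equation}
The exhaustive, unrestricted PCA minimizes $\rho$ over all approximations whose
coefficient vectors lie in the span of a given number of vectors (their
Definition~3.2).

\begin{corollary}\label{cor:pca}
Let $(\widehat R,Z)$ be as in Theorem~\ref{thm:add}. Every finite variation on
$\widehat R$ has the form
$$
 \var A=\tr(MA_0A_0^\top)+\sum_{i=1}^mw_i|a_i|^{\alpha_i}
$$
with a symmetric matrix $M$ and weights $w_i>0$. If \eqref{eq:rho} is defined and
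$\rho(X,X)=0$ for all $X$, then either $Z$ is Gaussian, or $V_0=\{0\}$ and
$\alpha_1=\dots=\alpha_m$. In the second case the exhaustive, unrestricted PCA
over $\widehat R$ consists of $m$ separate PCAs over the scalar semirings
$\K_1,\ldots,\K_m$.
\end{corollary}

\begin{proof}
A finite variation is a non-negative additive function of $p(A)$ on the convex
cone $p(\widehat R)$. Such a function is linear on each ray and therefore extends
to a linear functional. For $X=AZ$, with $A$ the projection onto $V_i\ne\{0\}$, we
have $\var{2X}=2^{\alpha_i}\var X>0$, where $\alpha_0:=2$. So $\rho(X,X)=0$ forces
$2^{\alpha_i}=\var{2I}$, and all blocks have the same index $\alpha$. If
$\alpha<2$, then $\rho=\sum_iw_i\rho_i$, where $\rho_i$ is associated with the
variation $|a|^\alpha$ on $\K_i$. Spans over the product $\widehat R$ are products
of spans, so each $\rho_i$ is minimized separately.
\end{proof}

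\section{Max-stable distributions}\label{sec:max}

In the max case there is no group to work with, and neither nilpotent elements
nor complementary projections are available. We use instead the matrices
$$
 T_t=tI\vee A,\qquad t>0,
$$
for a fixed $A\in R$.

A \emph{max-cone} is a subset of $[0,\infty)^k$ that is closed under $\vee$ and
under non-negative multiples. A vector $u\ne0$ of a max-cone $\cC$ is
\emph{extreme} if $u=v\vee w$ with $v,w\in\cC$ implies $u\in\{v,w\}$. Every
non-zero element of a closed max-cone is the maximum of at most $k$ extreme
vectors \citep[Theorem 3.1]{GK07}.

A vector $u\ne0$ is a \emph{common eigenvector} of $R$ if $Au=\chi(A)u$ for all
$A\in R$, where $\chi(A)\ge0$. The map $\chi$ is then a homomorphism from $R$ to
$([0,\infty),\vee,\cdot)$, which we call a \emph{character}. By
Lemma~\ref{lem:eigen}, there are only $m\le k$ characters $\chi_1,\ldots,\chi_m$.
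The common eigenvectors with character $\chi_l$ form, together with $0$, a closed
max-cone $E_l$. Let $\pi_l(x)$ be the greatest element of $E_l$ below $x$. The map
$\pi_l$ is upper semicontinuous, hence measurable.

\subsection{Simultaneous diagonalization}

\begin{theorem}\label{thm:max}
Let $(R,Z)$ be stable in the max case, where $Z$ is max-stable with non-degenerate
$\alpha$-Fr\'echet margins. Then, almost surely,
\begin{equation}\label{eq:diag}
 AZ=\bigvee_{l=1}^m\chi_l(A)\,\pi_l(Z)\qquad\text{for all }A\in R .
\end{equation}
In particular, $Z$ is a maximum of common eigenvectors, and $ABZ=BAZ$ for all
$A,B\in R$. The number of parameters is at most $m\le k$.
\end{theorem}

The bound $k$ is attained by independent margins and all diagonal matrices. We
prepare the proof with two statements. The first says that a stable semiring
behaves as if it contained the scalars.

\begin{lemma}\label{lem:scalars}
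If $(R,Z)$ is stable, then $tI\vee A$ acts on $L$ for all $A\in R$ and $t>0$.
\end{lemma}

\begin{proof}
Let $\gamma=k!$ and $C=C_n/n$. Then $\psi_C=\psi$, hence $\psi_{C^j}=\psi$ for all
$j$. By \eqref{eq:bound} the powers of $C$ are bounded. By Lemma~\ref{lem:powers},
$C^{\gamma j}$ converges to a matrix $Q$ as $j\to\infty$. We have $C^\gamma Q=Q$
and $\psi_Q=\psi$. So $\nu=Q\nu$ is carried by $\{x:C^\gamma x=x\}$, i.e.,
$C_n^\gamma u=n^\gamma u$ for $S$-almost all $u$. For $B\in R$ and
$t=(n/n')^\gamma$ with $n,n'\in\N$ it follows that
$$
 \psi_{(tI\vee A)B}=(n')^{-\gamma}\,\psi_{BC_n^\gamma\vee ABC_{n'}^\gamma}\in L .
$$
These $t$ are dense in $(0,\infty)$, the left-hand side is pointwise continuous in
$t$, and $L$ has finite dimension.
\end{proof}

Let $\cC$ be the smallest closed max-cone that carries all measures $B\nu$,
$B\in R$. For $A\in R$, the closed max-cone $\{x:Ax\in\cC\}$ carries them as well,
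so that $A\cC\subset\cC$. The next statement does not assume stability.

\begin{proposition}\label{prop:extreme}
Let $\dim L<\infty$ and $A\in R$, and assume that $T_t=tI\vee A$ acts on $L$ for
all $t>0$. Then, for every extreme vector $u$ of $\cC$, the vector $Au$ is a
multiple of $u$.
\end{proposition}

\begin{proof}
Let $\tau_t$ be the linear map of $L$ that sends $\psi_B$ to $\psi_{T_tB}$. It is
continuous in $t$, and $\tau_t/t$ tends to the identity as $t\to\infty$. Let
$t_0\ge0$ be the smallest number such that $\tau_t$ is invertible for all $t>t_0$.

Fix $t>t_0$. Each $B\nu$, $B\in R$, is a linear combination of measures
$T_tB'\nu$ with $B'\in R$, and is therefore carried by the max-cone $T_t\cC$. This
cone is closed, since $T_tx\ge tx$. Hence $\cC\subset T_t\cC$. So an extreme
vector $u$ of $\cC$ can be written as
$$
 u=tw\vee Aw,\qquad w\in\cC .
$$
Both terms belong to $\cC$, so one of them equals $u$. If $u=tw$, then
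$Au=tAw\le tu$. If $u=Aw$, then $tw\le u$ gives $tu=A(tw)\le Au$.

Thus the relatively closed sets $\{t>t_0:Au\le tu\}$ and $\{t>t_0:Au\ge tu\}$
cover the interval $(t_0,\infty)$. The second is bounded, so it is either empty or
meets the first. We conclude that every extreme vector $u$ satisfies
\begin{equation}\label{eq:dicho}
 Au\le t_0u\qquad\text{or}\qquad Au=\lambda u\ \text{ for some }\lambda>t_0 .
\end{equation}
It remains to show that $t_0=0$. Assume $t_0>0$. By Lemma~\ref{lem:eigen} there is
a $t_1>t_0$ such that $A$ has no eigenvalue in $(t_0,t_1]$. By \eqref{eq:dicho},
each extreme vector satisfies either $T_tu=tu$ for all $t\in[t_0,t_1]$, or
$T_tu=\lambda u$ for all $t\in[t_0,t_1]$. With $s=\sqrt{t_0t_1}$, the matrices
$T_{t_0}T_{t_1}$ and $T_s^2$ thus agree on the extreme vectors, hence on $\cC$.
Therefore
$$
 \tau_{t_0}\tau_{t_1}=\tau_s^2 .
$$
As $s>t_0$, the map $\tau_{t_0}$ is invertible. By continuity so is $\tau_t$ for
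all $t$ near $t_0$, in contradiction to the choice of $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemmas~\ref{lem:dim} and \ref{lem:scalars} and
Proposition~\ref{prop:extreme}, the extreme vectors of $\cC$ are common
eigenvectors. Hence $x=\bigvee_l\pi_l(x)$ for all $x\in\cC$. The vector $Z$ is
distributed as the maximum of the points of a Poisson process with intensity
$\nu$. So $Z\in\cC$ almost surely, and \eqref{eq:diag} follows.

The matrices $M$ with $\psi_M=\phi_t$ in the proof of Lemma~\ref{lem:dim} are
limits of positive multiples of elements of $R$. Each of them therefore acts on
$E_l$ as a scalar $a_l\ge0$, and
$$
 \psi_M(y)=\int\bigvee_{l=1}^ma_l\,y\pi_l(u)\,S(du).
$$
The right-hand side is a Lipschitz function of $a\in[0,\infty)^m$. The last step
of that proof now gives $N\le m$.
\end{proof}

\begin{corollary}\label{cor:maxregr}
Let $k\ge2$ and let $Z$ be any max-stable vector with non-degenerate
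$\alpha$-Fr\'echet margins. The exponents $\psi_A$, $A\in P_\vee$, of the
max-linear regression model span a space of infinite dimension. Hence the model is
not contained in any stable set of the kind considered in Theorem~\ref{thm:max}.
\end{corollary}

\begin{proof}
The semiring $P_\vee$ contains all $tI$, $t>0$. If the span had finite dimension,
then by Proposition~\ref{prop:extreme} all extreme vectors of $\cC$ would be common
eigenvectors. As $\lambda_2>0$, one of them has $u_2>0$. The matrix
$I\vee be_1e_2^\top\in P_\vee$ leaves the second coordinate unchanged, so its
eigenvalue at $u$ is $1$. Then $bu_2\le u_1$ for all $b>0$, which is impossible.
\end{proof}

\subsection{Independent and dependent blocks}

Theorem~\ref{thm:max} does not assert independence, in contrast to
Theorem~\ref{thm:add}. We say that a stable pair \emph{splits} if $\nu$ is carried
by $E_1\cup\dots\cup E_m$. In this case
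\begin{equation}\label{eq:split}
 AZ\sim\bigvee_{l=1}^m\chi_l(A)\,Y_l,\qquad A\in R,
\end{equation}
where the $Y_l$ are independent and max-stable, with the restrictions of $\nu$ to
the $E_l$ as exponent measures.

\begin{theorem}\label{thm:split}
A stable pair as in Theorem~\ref{thm:max} splits in each of the following cases.
\begin{enumerate}
\item The spectral measure has finite support.
\item The support of the law of $Z$ is $[0,\infty)^k$.
\end{enumerate}
In the second case $R$ consists of diagonal matrices, and the components of $Z$
fall into independent groups, on each of which $R$ acts by scalars.
\end{theorem}

\begin{proof}
In the first case let $\nu$ charge exactly $n$ rays. For $B\in R$ the measure
$\nu+B\nu=(I\circ B)\nu$ lives on at most $n$ rays, so $B\nu$ lives on the rays of
$\nu$. Let $A\in R$. By Lemma~\ref{lem:scalars}, $T_t\nu$ lives on these rays as
well. If $u$ is an atom of $S$, then $T_tu=tu\vee Au\ne0$ thus takes only finitely
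many directions. The direction is continuous in $t$ and tends to that of $u$ as
$t\to\infty$. So $T_tu$ is a multiple of $u$ for all $t>0$, and letting $t\to0$
shows the same for $Au$.

In the second case $\cC=[0,\infty)^k$, since $Z\in\cC$ almost surely. The unit
vectors are extreme, so all $A\in R$ are diagonal. Assume $A_{ii}>A_{jj}$ for some
$A\in R$. Choose $t\in(A_{jj},A_{ii})$ and put $T=T_t/t$. This matrix acts on $L$
and has $T_{ii}>1=T_{jj}$. Lemma~\ref{lem:escape} shows that
$\{x_i>0,\ x_j>\epsilon\}$ is a $\nu$-null set for all $\epsilon>0$. Put two
indices into the same group if their diagonal entries agree for all $A\in R$. Then
$\nu$-almost every $x$ is supported in a single group.
\end{proof}

For instance, a non-singular H\"usler--Reiss vector and a logistic vector with
dependence parameter in $(0,1)$ have full support and no independent groups of
components. They admit only multiples of the identity. The next example shows that
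some additional assumption is needed in Theorem~\ref{thm:split}.

\begin{example}\label{ex:record}
Let $g_j=e_j\vee\dots\vee e_k$ for $j=1,\ldots,k$. Let $R_k$ be the semiring of all
matrices $A$ with $Ag_j=a_jg_j$ for some $a_1,\ldots,a_k\ge0$. Since
$g_j\ge g_{j+1}$, the vector $a$ lies in
$$
 \Delta=\{c\in\R^k:c_1\ge\dots\ge c_k\ge0\}.
$$
Every $a\in\Delta$ occurs: take $A_{ij}=a_j$ for $j\le i$ and $A_{ij}=0$ otherwise.
By Lemma~\ref{lem:eigen}, $a_1,\ldots,a_k$ are the only characters.

Let $\theta_1,\ldots,\theta_k$ be independent and uniform on $(0,1)$. Let
$W=\bigvee_j\theta_jg_j$ be the vector of their running maxima, and let $Z$ be
max-stable with $\psi(y)=\E[yW]$. With $\bar y_j=yg_j$ we have $\bar y\in\Delta$
and $\psi_A(y)=\E\bigvee_ja_j\bar y_j\theta_j$. For $c\in\Delta$ put $c_{k+1}=0$ and
$$
 M_i(c)=\frac{c_i^{\,i}}{c_1\cdots c_{i-1}},\qquad i=1,\ldots,k+1,
$$
where $M_i(c)=0$ if $c_i=0$. For $c_{i+1}<s<c_i$ we have
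$\P(\bigvee_jc_j\theta_j\le s)=s^i/(c_1\cdots c_i)$. Hence
$$
 \E\bigvee_{j=1}^kc_j\theta_j
 =c_1-\sum_{i=1}^k\frac{M_i(c)-M_{i+1}(c)}{i+1}
 =\sum_{i=1}^k\frac{M_i(c)}{i(i+1)} .
$$
The $M_i$ are multiplicative, so that
\begin{equation}\label{eq:record}
 \psi_A(y)=\sum_{i=1}^kM_i(a)\,\frac{M_i(\bar y)}{i(i+1)} .
\end{equation}
We have $M_1(a)=a_1$, and $M_{i+1}(a)/M_i(a)=(a_{i+1}/a_i)^{i+1}$ if $a_i>0$. So
$M=(M_1,\ldots,M_k)$ maps $\Delta$ bijectively onto itself. As $\Delta$ is closed
under addition, $(R_k,Z)$ is stable, with
$$
 a\circ b=M^{-1}\bigl(M(a)+M(b)\bigr).
$$
The monomials $M_i$ are linearly independent on $\Delta$, so the number of
parameters has the largest possible value $k$. For $k\ge2$ the pair does not split,
since \eqref{eq:split} would make \eqref{eq:record} linear in $a$.
\end{example}

In the plane, all stable pairs that do not split are of a similar kind.

\begin{proposition}\label{prop:plane}
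Let $k=2$, $\alpha=1$, and let $(R,Z)$ be a stable pair as in
Theorem~\ref{thm:max} that does not split. After permuting and rescaling the
coordinates, $R\subset R_2$ and
\begin{equation}\label{eq:pareto}
 \psi(y)=\E[y_1\vee y_2V],\qquad V\ge1,\qquad
 \P(V>v)=qv^{-\beta}\quad(v\ge1),
\end{equation}
for some $q\in(0,1]$ and $\beta>1$. Conversely, for every such $Z$ the pair
$(R_2,Z)$ is stable and does not split.
\end{proposition}

\begin{proof}
A closed max-cone in the plane is a sector, and its extreme vectors are those on
the boundary rays. If both boundary rays of $\cC$ lie in the open quadrant, they
have the same character by Lemma~\ref{lem:eigen}, and the pair splits. If $\cC$ is
the quadrant, the pair splits by the proof of Theorem~\ref{thm:split}. So we may
assume that the boundary rays are those of $g_1$ and $g_2$ and that $\lambda_1=1$.
Then $R\subset R_2$, and some $A\in R$ has $a_2<a_1$. Further,
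$\psi(y)=\E[y_1\vee y_2V]+cy_2$ with $c\ge0$ and an integrable $V\ge1$.

Put $h(s)=\E(sV-1)^++cs$ for $s\in[0,1]$. This function is continuous, convex and
non-decreasing, with $h(0)=0$ and $h'(0)=c$. It is not linear, since otherwise
$V=1$ and the pair splits. For a matrix $B\in R_2$ with eigenvalues $b_1>0$ and
$b_2$, and for $y\neq0$,
\begin{equation}\label{eq:h}
 \psi_B(y)=b_1\bar y_1\Bigl(1+h\Bigl(\frac{b_2y_2}{b_1\bar y_1}\Bigr)\Bigr).
\end{equation}
The powers of $T_t/a_1$, $a_2<t\le a_1$, act on $L$. Their eigenvalues are
$(1,r)$, where $r$ takes every value in $(0,1]$. The restriction of $L$ to the
segment $y=(1,s)$, $s\in[0,1]$, thus contains all functions $1+h(rs)$ and their
limit $1$. Its dimension is at most $2$, so $1$ and $h$ form a basis. Evaluating
at $s=0$ and $s=1$ gives $h(rs)h(1)=h(r)h(s)$. Hence $h(s)=h(1)s^\beta$, where
$\beta>1$ because $h$ is convex and not linear. Then $c=0$ and
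$\E(V-v)^+=vh(1/v)=h(1)v^{1-\beta}$ for $v\ge1$. Differentiation yields
\eqref{eq:pareto}.

Conversely, \eqref{eq:pareto} gives $h(s)=qs^\beta/(\beta-1)$. By \eqref{eq:h},
$\psi_B$ is an injective linear function of $(b_1,b_1^{1-\beta}b_2^\beta)$, and
this point runs through $\Delta$. So $(R_2,Z)$ is stable. It does not split, as
$\psi_B$ is not linear in $(b_1,b_2)$.
\end{proof}

\section{Discussion}

\citet{SR21} remark that their construction suits only a narrow family of
distributions. Over matrix semirings this can now be quantified. Under our
standing assumptions, a $k$-variate stable set without a Gaussian part has at most
$k$ parameters, for sums as well as for maxima, whereas the Gaussian family has
$k(k+1)/2$. In particular, regression as a stable set is a Gaussian phenomenon.
Within the Gaussian case the framework is wider than their examples suggest. It
covers correlated predictors, and it provides a model for every homogeneous cone.

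The two operations differ in one respect. For sums, the non-Gaussian part of
$\widehat R$ is a product of scalar models, and its PCA decouples
(Corollary~\ref{cor:pca}). For maxima, Example~\ref{ex:record} gives stable sets
that do not split into independent scalar models. We have determined the
distributions that allow this only for $k=2$. Their classification for $k\ge3$ is
open, and so is the max case for a generating vector that is not assumed to be
max-stable.

Counting distributions do not fit into an additive stable set on $\R^k$
(Remark~\ref{rem:full}). Actions that are not given by matrices lie outside our
results, and they can behave differently. Let $G=(\N_0\cup\{\infty\},\min)$ and
$R=(\N_0,\vee,\cdot)$, with $H_n(x)=\lfloor x/n\rfloor$ and $H_0\equiv\infty$. If
$\P(Z\ge x)=q^x$ for $x\in\N_0$, then $\P(H_nZ\ge x)=q^{nx}$. So these geometric
distributions form a linear stable set, with $n\circ n'=n+n'$.

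\appendix
\section{A max-algebraic supplement: eigenvalues and powers}

The bound on the number of eigenvalues of one matrix and the convergence of powers
are standard in max-algebra; see \citet{butkovic10}. We include short proofs in
the form that we need.

\begin{lemma}\label{lem:eigen}
In the max case, a matrix has at most $k$ eigenvalues, and eigenvectors with the
same support have the same eigenvalue. A matrix semiring has at most $k$
characters.
\end{lemma}

\begin{proof}
Let $Au_l=\mu_lu_l$ with $u_l\ne0$ and $0\le\mu_1<\dots<\mu_m$. If the support of
$u_l$ were contained in that of $v=\bigvee_{j<l}u_j$, then $u_l\le cv$ for some
$c$. Applying $A^n$ would give $\mu_l^nu_l\le c\mu_{l-1}^nv$ for all $n$, which is
impossible. So each $u_l$ contributes a new index, and both assertions on a single
matrix follow.

Now let $u_1,\ldots,u_m$ be common eigenvectors with distinct characters. For each
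pair of them choose $A\in R$ on which the two characters differ, and $\epsilon>0$
below the larger of the two values. The matrix $\epsilon I\vee A$ has all $u_l$ as
eigenvectors with positive eigenvalues, and it still separates the pair. Consider
a product of powers of these matrices. For each pair, the difference of the
logarithms of the two eigenvalues is a non-zero linear form in the exponents.
Choose positive integer exponents at which none of these finitely many forms
vanishes. The product then has $m$ distinct eigenvalues, so $m\le k$.
\end{proof}

\begin{lemma}\label{lem:powers}
In the max case, let $C$ have bounded powers and let $D=C^{k!}$. Then $D^j$
converges as $j\to\infty$.
\end{lemma}

\begin{proof}
An entry of the $j$th power of a matrix is the largest weight of a walk of length
$j$ between two given indices, the weight being the product of the entries along
the walk. By boundedness, closed walks of $C$ and of $D$ have weight at most $1$.
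Call an index $i$ critical if it lies on a closed walk of $D$ of weight $1$. It
then lies on such a walk of $C$, and hence on a simple cycle of $C$ of weight $1$.
The length of this cycle divides $k!$, so $D_{ii}=1$.

Fix two end points. Among the walks of $D$ of length $j$ that visit a critical
index, the largest weight is bounded. It is non-decreasing in $j$, since a loop of
weight $1$ can be inserted. Any other walk decomposes into a path of length less
than $k$ and at least $(j-k)/k$ simple cycles of weight less than $1$. There are
only finitely many simple cycles, so the weights of these walks tend to $0$
uniformly.
\end{proof}

\end{document}
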